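\documentclass{amsart}
\usepackage{amssymb,mathtools,natbib}

\newcommand{\setX}{\mathcal{X}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem*{assumption}{Assumption}

\title[SMC below the variance threshold]{Sequential Monte Carlo below the variance threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The asymptotic variance of an SMC sampler may grow exponentially with the
number $T$ of iterations when the number $k$ of MCMC steps per iteration is
below a certain value $k_0$. Dau and Chopin computed this threshold in an
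example designed to compare standard and waste-free SMC. We ask what happens to
the algorithm itself when $k<k_0$. In that example, its cost remains
polynomial: of order $T^{2k_0/k-1}$ particles are necessary and sufficient to
estimate the normalising constant. The same number suffices for every model
with bounded weights and minorised kernels. For slowly mixing reversible
kernels with a spectral gap, the worst-case cost does switch from polynomial to
exponential, but it does so at $k_0/2$, and we find the sharp exponent between
$k_0/2$ and $k_0$. Without reversibility, the switch occurs at $k_0$. The first
two results extend to waste-free SMC, whose critical chain length in the
reversible case is twice that of standard SMC.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}

An SMC (sequential Monte Carlo) sampler \citep{DDJ} follows a sequence of
distributions $\pi_0,\ldots,\pi_T$ with a population of particles. At each
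iteration, the particles are reweighted, resampled, and moved by $k$ steps of
an MCMC kernel. The waste-free variant of \citet{DC} retains every state that
these chains visit. In both cases, the user must decide how long the chains
should be, usually with little information on how fast they mix.

To measure the price of a bad decision, \citet[Section 3.4]{DC} consider the
following example. The target $\pi_t$ is a distribution $\nu$ conditioned on a
set $A_t$, and, for some $r,p\in(0,1)$,
\begin{equation}\label{eq:example}
A_0\supset A_1\supset\cdots,\qquad \nu(A_t)=r^t,\qquad
K_t(x,\cdot)=(1-p)\delta_x+p\,\pi_{t-1},
\end{equation}
where $K_t$ is the MCMC kernel. They show that the asymptotic variance of
standard SMC is proportional to a geometric sum of ratio $(1-p)^{2k}/r$. It is
therefore bounded in time when $k>k_0$, and grows exponentially when $k<k_0$,
where
\begin{equation}\label{eq:k0}
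k_0:=\frac{\log r}{2\log(1-p)}.
\end{equation}
This threshold has a wider meaning. By Theorem 3.1 of \citet{PJT}, the
asymptotic variance is bounded for $k>k_0$ in any model whose normalised
weights are at most $1/r$, and whose kernels contract centred functions by a
factor $1-p$ in $L^2$. Thus $k_0$ is the exact variance threshold of that whole
class.

\subsection{Motivation and plan}

An asymptotic variance describes the limit where the number of particles goes
to infinity with $T$ fixed. It may be dominated by events that never occur in a
run of realistic size. This leaves a basic question open: when $k<k_0$, does
the sampler really need exponentially many particles?

The answer depends on features of the kernels that the variance threshold does
not detect; see Table~\ref{tab:main}. The three classes in the table all
contain example~\eqref{eq:example}, and all have variance threshold $k_0$. Yet
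their cost becomes exponential below $0$, $k_0/2$ and $k_0$, respectively.
Example~\eqref{eq:example} attains the bound in the first row, so its cost is
polynomial for every $k\geq1$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
\hline
Kernels & $k<k_0/2$ & $k_0/2<k<k_0$ & $k>k_0$\\
\hline
minorised (D) & $T^{2k_0/k-1}$ & $T^{2k_0/k-1}$ & $\bigO(T)$\\
gap, reversible (R) & exponential & $T^{k_0/(2k-k_0)+o(1)}$ & $\bigO(T)$\\
gap only (S) & exponential & exponential & $\bigO(T)$\\
\hline
\end{tabular}
\medskip
\caption{Worst-case number of particles that standard SMC needs to estimate the
normalising constant to a fixed relative accuracy. The central entry holds for
every $p$ if the kernels come from continuous-time processes, and otherwise in
the limit $p\to0$ with $k/k_0$ fixed.}
\label{tab:main}
\end{table}

Section~\ref{sec:setting} puts standard and waste-free SMC in a common form.
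Section~\ref{sec:results} states the upper and lower bounds behind the table,
their waste-free counterparts, and a long-time bound for expectations.
Section~\ref{sec:prac} draws some consequences for tuning. All proofs are in
the appendix.

\subsection{Related work}

Finite-sample bounds for SMC samplers typically require the mixing to be strong
relative to the weights. \citet{Schweizer} assumes hyperboundedness, and a
condition on the gap that is stronger than $k>k_0$; \citet{EM13} obtain related
results in continuous time. \citet{GDM} require the Dobrushin coefficient of
the move to be small compared with $\inf G_t/\sup G_t$, where $G_t$ is the
weight function. In \citet{MMS} and \citet{LCV}, the chain length grows with
$T$. The latter paper covers waste-free SMC, and allows for unbounded weights,
which we do not. None of these results gives a polynomial bound for a fixed
$k<k_0$.

The closest work to our treatment of reversible kernels is \citet{EM10}. They
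use the Stroock--Varopoulos inequality to bound Feynman--Kac propagators in
$L^q$, $q\geq2$, and a factor $q/4$ appears in their conditions. We borrow this
computation, and use it for $q<2$. Letting $q$ go from $2$ to $1$ is what turns
$k_0$ into $k_0/2$. The additional work consists in proving that the
propagators still forget the past in this range, in controlling the particle
system without second moments, and in finding matching lower bounds.

That a variance may greatly overstate the required sample size was shown for
importance sampling by \citet{CD}. \citet{Golowich} make a related point for
SMC, and bound its sampling bias under tail conditions on the error of an
approximate value function. They do not consider the mixing of MCMC moves.
Polynomial rates with non-standard exponents also appear, as upper bounds, for
particle filters \citep{DMG} and particle Gibbs samplers \citep{LDM}.

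\section{Setting}\label{sec:setting}

\subsection{Notations}

We write $\pi(f)$ for the integral of $f$ with respect to $\pi$, and
$Kf(x)=\int K(x,\dd y)f(y)$. Given a probability measure $\nu$ on a space
$\setX$ and functions $G_t\geq0$, the targets are
\[
\pi_t(\dd x)=\frac1{L_t}G_0(x)\cdots G_t(x)\,\nu(\dd x),\qquad 0<L_t<\infty.
\]
Set $\pi_{-1}=\nu$ and $\bar G_t=G_t/\pi_{t-1}(G_t)$. For $t\geq1$, the Markov
kernel $K_t$ leaves $\pi_{t-1}$ invariant. Throughout, $r,p\in(0,1)$,
\[
\rho:=1-p,\qquad v:=\log(1/r),
\]
and $k_0$ is given by \eqref{eq:k0}, so that $\rho^{2k_0}=r$.

\subsection{A common form for standard and waste-free SMC}

Fix a probability vector $a=(a_0,\ldots,a_n)$ with $a_0<1$. At iteration $t$,
the algorithm generates $M$ chains $X_t^{m,0:n}$, $m=1,\ldots,M$, as follows.
\begin{enumerate}
\item If $t=0$, all the $X_0^{m,j}$ are drawn independently from $\nu$.
\item If $t\geq1$, then, independently for each $m$, $X_t^{m,0}$ is drawn from
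$\hat\pi_{t-1}$, and $X_t^{m,j}\sim K_t(X_t^{m,j-1},\cdot)$ for $j=1,\ldots,n$.
\item The outputs are
\[
\eta_t=\frac1M\sum_{m=1}^M\sum_{j=0}^na_j\delta_{X_t^{m,j}},\qquad
\hat\pi_t(f)=\frac{\eta_t(G_tf)}{\eta_t(G_t)},\qquad
\hat L_t=\prod_{s=0}^t\eta_s(G_s).
\]
\end{enumerate}
If $\eta_t(G_t)=0$, then $\hat\pi_t$ and all later outputs are set to zero.

Standard SMC, with $M$ particles and multinomial resampling, is the case
$a_k=1$. Waste-free SMC, with $MP$ particles, is the case where $a$ is uniform
on $\{0,\ldots,P-1\}$. Our exponents depend on $a$ through
\[
\phi(z):=\sum_ja_jz^j,\qquad \bar k:=\sum_jja_j,\qquad
\lambda:=\phi(\rho),\qquad \beta_D:=\frac{\log\lambda}{\log r}.
\]
For standard SMC, $\bar k=k$ and $\beta_D=k/(2k_0)$. For waste-free SMC,
$\bar k=(P-1)/2$ and $\lambda=(1-\rho^P)/(Pp)$.

Let $Z_t=\hat L_t/L_t$ and $Z_{-1}=1$. We measure the error by
\[
\err(T,M):=\E\Big[1\wedge\max_{0\leq t\leq T}|Z_t-1|\Big].
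\]
For $\varepsilon<1$, the probability that any of the estimates $\hat L_t$ has a
relative error above $\varepsilon$ is at most $\err(T,M)/\varepsilon$. Since
$\E Z_T=1$, we also have
\begin{equation}\label{eq:L1}
\E|Z_T-1|=2\E(1-Z_T)_+\leq2\,\err(T,M).
\end{equation}

\subsection{Why the variance may mislead}

The following heuristic is not used in the proofs. In
example~\eqref{eq:example}, a fresh draw at time $t$ falls in $A_{t+\ell}$ with
probability of order $r^\ell$. During the next $\ell$ iterations, the number of
its copies is multiplied on average by $\lambda/r$ per iteration. Such draws
contribute $\lambda^\ell$ to the mean, and $(\lambda^2/r)^\ell$ to the second
moment. The asymptotic variance adds up all lags $\ell\leq T$, and explodes if
$\lambda^2>r$, that is, if $\beta_D<1/2$. A run with $MT$ draws, however, only
sees lags such that $r^\ell\gtrsim1/(MT)$. The mass that it misses is of order
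$T(MT)^{-\beta_D}$, and this turns out to be the order of its error.

\section{Error bounds}\label{sec:results}

\subsection{Assumptions}

Each assumption is required for all $t$.

\begin{assumption}[G]
The weights satisfy $\bar G_t\leq1/r$.
\end{assumption}

\begin{assumption}[S]
If $\pi_{t-1}(f)=0$, then
$\norm{K_tf}_{L^2(\pi_{t-1})}\leq\rho\norm{f}_{L^2(\pi_{t-1})}$.
\end{assumption}

\begin{assumption}[R]
Assumption (S) holds, and $K_t$ is $\pi_{t-1}$-reversible.
\end{assumption}

\begin{assumption}[D]
For all $x$, $K_t(x,\cdot)\geq p\,\pi_{t-1}$.
\end{assumption}

Assumption (D) implies (S). It holds, for instance, for an independent
Metropolis kernel whose proposal dominates $p\,\pi_{t-1}$.
Example~\eqref{eq:example} satisfies all four assumptions. Unless stated
otherwise, $c$ and $C$ are positive constants that depend only on $(r,p,a)$,
and may change from line to line.

\subsection{Minorised kernels}

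The first result requires no relation between the weights, the mixing rate and
the length of the chains.

\begin{thm}\label{thm:D}
Under Assumptions (G) and (D), for all $T,M\geq1$,
\[
\err(T,M)\leq C\times
\begin{cases}
T^{1-\beta_D}M^{-\beta_D}&\text{if }\beta_D<1/2,\\
(T/M)^{1/2}\log(2TM)&\text{if }\beta_D=1/2,\\
(T/M)^{1/2}&\text{if }\beta_D>1/2.
\end{cases}
\]
In the last case, (D) may be replaced by (S).
\end{thm}

The last case is the familiar regime, and is included for comparison. In the
first case, the example of Dau and Chopin is the worst model of the class, up
to a constant.

\begin{thm}\label{thm:example}
Consider example~\eqref{eq:example}, with $G_t=\ind_{A_t}$, and assume
$\beta_D<1/2$. If $T\geq C\log(2M)$, then
\[
\E|Z_T-1|\geq c\min\big(1,T^{1-\beta_D}M^{-\beta_D}\big).
\]
Moreover, $Z_T\to0$ in probability whenever
$T^{1-\beta_D}M^{-\beta_D}\to\infty$.
\end{thm}

Thus $M\asymp T^{1/\beta_D-1}$ is the critical population size: $Z_T$ tends to
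one well above it, and to zero well below it. Estimates of expectations remain
accurate for much longer.

\begin{thm}\label{thm:uniform}
Assume (G), (D) and $\beta_D\neq1/2$. For all $t\geq0$, $M\geq1$ and bounded
$\varphi$,
\[
\E|\eta_t(\varphi)-\pi_{t-1}(\varphi)|+\E|\hat\pi_t(\varphi)-\pi_t(\varphi)|
\leq C\norm{\varphi}_\infty\Big(M^{-\min(\beta_D,1/2)}+te^{-\sqrt M}\Big).
\]
When $\beta_D<1/2$, the exponent cannot be improved: in
example~\eqref{eq:example}, there is a $t\leq C\log(2M)$ such that
$\E|\eta_t(\bar G_t)-1|\geq c\{M\log(2M)\}^{-\beta_D}$.
\end{thm}

For standard SMC with $k<k_0$, the error is therefore $\bigO(M^{-k/(2k_0)})$,
uniformly over $t\leq e^{\sqrt M/2}$. Some restriction on $t$ is unavoidable,
because (G) allows all the weights to vanish with positive probability.

\subsection{Reversible kernels}

We call $K_t$ \emph{embeddable} if it is the time-one kernel of a
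$\pi_{t-1}$-reversible Markov semigroup. Examples are a Langevin diffusion, and
a Poisson number of Metropolis steps.

\begin{thm}\label{thm:R}
Let $\beta\in(0,1/2]$ and $\theta\in(0,1)$. There are constants $p_0>0$ and
$C$, depending only on $(r,\beta,\theta)$, with the following property. Assume
(G), (R) and
\begin{equation}\label{eq:cond}
\phi\big(\rho^{4\beta(1-\beta)}\big)\leq\theta\,r^\beta.
\end{equation}
If $p\leq p_0$, or if the kernels are embeddable, then for all $T,M\geq1$,
\[
\err(T,M)\leq C\,T^{1-\beta}M^{-\beta}.
\]
\end{thm}

Condition~\eqref{eq:cond} is sharp, for every value of $p$.

\begin{thm}\label{thm:Rlower}
Fix $r$, $p$ and $a$. In each case below, there is a model satisfying (G) and
(R), with embeddable kernels, for which the conclusion holds.
\begin{enumerate}
\item If $\bar k<k_0/2$, then $\P(Z_T>e^{-cT})\leq CMe^{-cT}$ for all
$T,M\geq1$.
\item If $\beta\in(0,1/2]$ and $\phi(\rho^{4\beta(1-\beta)})>r^\beta$, then
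$Z_T\to0$ in probability whenever $M\to\infty$ and
$T^{1-\beta}M^{-\beta}\geq1$.
\end{enumerate}
\end{thm}

To read these results, consider
\[
\Psi(\beta):=\log\phi\big(\rho^{4\beta(1-\beta)}\big)+\beta v.
\]
This function is strictly convex, with $\Psi(0)=0$ and
$\Psi'(0)=v(1-2\bar k/k_0)$. Hence \eqref{eq:cond} holds for some $\beta$ and
$\theta$ if and only if
\[
\bar k>k_0/2.
\]
The location of the transition depends only on the mean number of steps between
a particle and its ancestor. Suppose that $\bar k>k_0/2$ and $\beta_D<1/2$.
Then $\Psi$ has a unique zero $\beta_R$ in $(0,1/2)$. Theorem~\ref{thm:R}
covers the exponents $\beta<\beta_R$, and Theorem~\ref{thm:Rlower} excludes the
exponents $\beta>\beta_R$. For standard SMC,
\[
\beta_R=1-\frac{k_0}{2k},\qquad \frac1{\beta_R}-1=\frac{k_0}{2k-k_0},
\]
which is the central entry of Table~\ref{tab:main}.

\subsection{Non-reversible kernels}

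The gain of a factor two is due to reversibility.

\begin{prop}\label{prop:S}
Consider standard SMC with $k<k_0$. There is a model satisfying (G) and (S)
such that $\P(\hat L_T>0)\leq M\,r^{(1-k/k_0)T}$ for all $T,M\geq1$.
\end{prop}

The models in Theorem~\ref{thm:Rlower} and Proposition~\ref{prop:S} use nested
sets of mass $r^t$, as in \eqref{eq:example}. Only the kernels differ.

\section{Practical considerations}\label{sec:prac}

\subsection{Choice of $k$}

For long sequences, one should still aim at $k>k_0$, since the linear cost of
extra steps is small compared with a higher power of $T$. But missing the
threshold by a moderate amount has a moderate effect. With $k=0.8k_0$, the
required number of particles grows like $T^{3/2}$ under (D), and essentially
like $T^{5/3}$ under (R) with small $p$. When $k\ll k_0$, on the other hand,
the exponent under (D) is too large to be of practical use.

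\subsection{Choice of $P$}

For waste-free SMC, the condition $\bar k>k_0/2$ reads $P-1>k_0$. To escape the
exponential regime, its chains must therefore be twice as long as those of
standard SMC.

The usual rate is recovered when $\lambda<\sqrt r$. As $p\to0$, this means
$Pp>x$, where $(1-e^{-x})/x=\sqrt r$. For $r=1/2$, this gives
$P\gtrsim2.13\,k_0$. For small $r$, $x\sim r^{-1/2}$, whereas
$k_0p\approx\log(1/r)/2$, so the intermediate regime is much wider than for
standard SMC. These remarks concern short chains. They support the advice of
\citet{DC} to spend a given budget on a few long chains.

\section{Concluding remarks}

\subsection{Connection with travelling fronts}

In the proof of Theorem~\ref{thm:Rlower}, a population of fixed size diffuses
ahead of a moving barrier. The three regimes in the second row of
Table~\ref{tab:main} resemble the pulled, semi-pushed and fully pushed fronts
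of \citet{BHK}; see also \citet{Tourniaire}. The analogy suggests limit laws of
stable type in the intermediate regime, and genealogies with multiple mergers.
We have not proved either statement.

\subsection{Further work}

For reversible kernels that are not embeddable, and a fixed $p$, our results
place the transition of standard SMC between $k_0/2$ and $k_0$. They identify
it only as $p\to0$. It would also be useful to replace (G) by a moment
condition, and to allow for adaptive targets and kernels.

\appendix
\section{Proofs}

\subsection{Preliminaries}

All test functions are bounded. We say that a function lives at time $t$ if it
is to be integrated against $\eta_t$. For such a function, $\norm{f}_q$ is the
norm of $L^q(\pi_{t-1})$, and $f$ is \emph{centred} if $\pi_{t-1}(f)=0$. Let
\[
\bar K_t=\sum_ja_jK_t^j,\qquad Q_tf=\bar G_{t-1}\,\bar K_tf,\qquad
Q_{s,t}=Q_{s+1}\cdots Q_t,
\]
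with $Q_{t,t}$ the identity. Then $Q_t$ takes functions at time $t$ to
functions at time $t-1$, and $\pi_{t-2}(Q_tf)=\pi_{t-1}(f)$. In particular, it
preserves centred functions. Under (G),
$\bar G_{t-1}^q\leq r^{1-q}\bar G_{t-1}$, hence
\begin{equation}\label{eq:weight}
\norm{Q_tf}_q\leq r^{-(1-1/q)}\norm{\bar K_tf}_q,\qquad q\geq1.
\end{equation}

Let $\F_t$ be generated by all the variables drawn up to iteration $t$, and let
$\F_{-1}$ be trivial. Given $\F_{t-1}$, $\eta_t$ is the average of the $M$ IID
random measures $\xi_t^m=\sum_ja_j\delta_{X_t^{m,j}}$. Their mean is
$\mu_t=\hat\pi_{t-1}\bar K_t$, with $\mu_0=\nu$. Set
\[
\Delta_t=\eta_t-\mu_t,\qquad \Gamma_t=Z_{t-1}\eta_t.
\]
Then $\Gamma_t(1)=Z_{t-1}$, $\Gamma_t(\bar G_t)=Z_t$ and
$Z_{t-1}\mu_t(f)=\Gamma_{t-1}(Q_tf)$. Iterating the last identity gives the
standard decomposition \citep{DelMoral}
\begin{equation}\label{eq:decomp}
\Gamma_t(f)=Z_{s-1}\mu_s(Q_{s,t}f)+\sum_{i=s}^tZ_{i-1}\Delta_i(Q_{i,t}f),
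\qquad 0\leq s\leq t.
\end{equation}
For $s=0$, the first term is $\pi_{t-1}(f)$, so that
\begin{equation}\label{eq:unbiased}
\E[\Gamma_t(f)]=\E[Z_{t-1}\mu_t(f)]=\pi_{t-1}(f).
\end{equation}

Our upper bounds on $\err(T,M)$ rest on the following lemma. It involves the
centred functions $d_{s,\ell}:=Q_{s,s+\ell}(\bar G_{s+\ell}-1)$.

\begin{lem}\label{lem:upper}
There is an absolute constant $C$ such that, for $T,M\geq1$,
\[
\err(T,M)\leq C\sum_{\ell=0}^T\ \inf_{1\leq q\leq2}
\Big\{T^{1/q}M^{1/q-1}\max_{s\leq T-\ell}\norm{d_{s,\ell}}_q\Big\}.
\]
\end{lem}

\begin{proof}
Apply \eqref{eq:decomp}, from time $0$, to each increment
$Z_u-Z_{u-1}=\Gamma_u(\bar G_u-1)$, and group the terms by lag:
\[
Z_t-1=\sum_{\ell=0}^t\sum_{s=0}^{t-\ell}Z_{s-1}\Delta_s(d_{s,\ell}).
\]
Let $\tau$ be the first $t$ such that $Z_t>2$. For $t\leq\tau$, we may replace
$Z_{s-1}$ in this sum by $Z'_{s-1}:=Z_{s-1}\ind\{Z_{s-1}\leq2\}$. Since
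$|Z_\tau-1|>1$ when $\tau$ is finite,
\[
1\wedge\max_{t\leq T}|Z_t-1|\leq\max_{t\leq T\wedge\tau}|Z_t-1|
\leq\sum_{\ell=0}^T\max_{t\leq T-\ell}
\Big|\sum_{s=0}^tZ'_{s-1}\Delta_s(d_{s,\ell})\Big|.
\]
Fix $\ell$ and $q\in[1,2]$. The inner sum is made of the variables
\[
U_{s,m}=M^{-1}Z'_{s-1}(\xi_s^m-\mu_s)(d_{s,\ell}),
\]
which are martingale differences in the lexicographic order. By the inequality
of \citet{Davis}, the expected maximum of their absolute partial sums is at
most $C\,\E[(\sum U_{s,m}^2)^{1/2}]$, for an absolute constant $C$. This is in
turn at most $C(\sum\E|U_{s,m}|^q)^{1/q}$. Finally,
$(Z'_{s-1})^q\leq2Z_{s-1}$, so Jensen's inequality and \eqref{eq:unbiased} give
\[
\E|U_{s,m}|^q\leq8M^{-q}\,\E\big[Z_{s-1}\mu_s(|d_{s,\ell}|^q)\big]
=8M^{-q}\norm{d_{s,\ell}}_q^q.
\]
There are at most $2TM$ such terms.
\end{proof}

For the lower bounds, we look for sets that the particles miss, but that a
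typical path of the Feynman--Kac distribution
\[
\Q_T(\dd x_{0:T})=\nu(\dd x_0)\prod_{t=1}^T\bar K_t(x_{t-1},\dd x_t)
\prod_{t=0}^T\bar G_t(x_t)
\]
visits. This is a form of the size-biasing argument for branching processes
\citep{LPP}. If the kernels are reversible, then
$\pi_{t-1}(\dd x)\bar K_t(x,\dd y)\bar G_t(y)=\pi_t(\dd y)\bar K_t(y,\dd x)$.
In that case, $\Q_T$ is the law of the backward Markov chain
\begin{equation}\label{eq:backward}
X_T\sim\pi_T,\qquad X_{t-1}\sim\bar K_t(X_t,\cdot),\quad t=T,\ldots,1.
\end{equation}

\begin{lem}\label{lem:lower}
Given sets $B_0,\ldots,B_T$, let
$\alpha=\Q_T(X_t\notin B_t\text{ for all }t\leq T)$. Then, for $z>0$,
\[
\P(Z_T>z)\leq\P\big(\eta_t(B_t)>0\text{ for some }t\leq T\big)+\alpha/z.
\]
\end{lem}

\begin{proof}
Let $V_t$ be the event that $\eta_s(B_s)=0$ for all $s\leq t$. For $f\geq0$,
\begin{equation}\label{eq:killed}
\E[\ind_{V_t}\Gamma_t(f)]\leq\E[\ind_{V_{t-1}}\Gamma_t(\ind_{B_t^c}f)]
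=\E\big[\ind_{V_{t-1}}\Gamma_{t-1}\big(Q_t(\ind_{B_t^c}f)\big)\big],
\end{equation}
where the right-hand side is read as $\nu(\ind_{B_0^c}f)$ when $t=0$. Starting
from $f=\bar G_T$ and iterating, we get $\E[\ind_{V_T}Z_T]\leq\alpha$. Markov's
inequality concludes.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:D}}

Under (D), we may write
\begin{equation}\label{eq:split}
K_t(x,\cdot)=p\,\pi_{t-1}+\rho\,R_t(x,\cdot),
\end{equation}
where $R_t$ is a Markov kernel that leaves $\pi_{t-1}$ invariant. It is thus a
contraction of every $L^q(\pi_{t-1})$. For centred $f$,
$K_t^jf=\rho^jR_t^jf$, hence $\norm{\bar K_tf}_q\leq\lambda\norm{f}_q$. With
\eqref{eq:weight}, this gives
\begin{equation}\label{eq:decay}
\norm{Q_{s,s+\ell}f}_1\leq\lambda^\ell\norm{f}_1,\qquad
\norm{Q_{s,s+\ell}f}_2\leq(\lambda/\sqrt r)^\ell\norm{f}_2.
\end{equation}
We apply Lemma~\ref{lem:upper} with $q\in\{1,2\}$. Since
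$|\bar G_t-1|\leq1/r$ and $\lambda=r^{\beta_D}$,
\[
\err(T,M)\leq CT\sum_{\ell\geq0}r^{\beta_D\ell}
\min\big\{1,(TMr^\ell)^{-1/2}\big\}.
\]
Split the sum at $\ell=\log(TM)/v$. Each part is a geometric sum, and the three
bounds follow. If $\beta_D>1/2$, the choice $q=2$ suffices for all $\ell$, and
the second inequality in \eqref{eq:decay} only requires (S). \qed

\subsection{Proof of Theorem~\ref{thm:example}}

Write $\beta=\beta_D$. Fix an integer $\ell$ with $1\leq\ell\leq T/2$, take
$B_t=A_{t+\ell}$, and define $\alpha$ as in Lemma~\ref{lem:lower}.

We first bound $\alpha$. At each step, the chain \eqref{eq:backward} stays
where it is with probability $\lambda$, and is otherwise redrawn, independently
of the other steps. Since $X_t\in A_t$ for all $t$, a run of $\ell$ stays
produces a time $t$ with $X_t=X_{t+\ell}\in B_t$. In a block of $2\ell$ steps,
consider the events ``step $i$ is a redraw and the next $\ell$ steps are
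stays'', for $i=1,\ldots,\ell$. They are disjoint, and each has probability
$(1-\lambda)\lambda^\ell$. There are at least $T/(4\ell)$ disjoint blocks, so
\begin{equation}\label{eq:alpha}
\alpha\leq\exp\{-(1-\lambda)T\lambda^\ell/4\}.
\end{equation}

We now turn to the particles. Call \emph{fresh} the variables drawn from $\nu$
at time $0$, and those drawn from $\pi_{t-1}$ by the kernel $K_t$. We generate
them, and the coins that decide when they are used, even if the algorithm has
stopped. Let $b_t$ be the probability that a given chain at time $t$ has a
fresh draw in $B_t$. This event is independent of the past and of the other
chains, and $b_t\leq(n+1)r^\ell$. Let $V_t$ be the event that it occurs for no
chain up to time $t$, and let $\sigma=\prod_{t=0}^T(1-b_t)$. Then
$\P(V_T)=\sigma^M$.

Every particle is a copy of a fresh draw, and the sets $B_t$ decrease. Hence
$\eta_t(B_t)=0$ on $V_t$, and \eqref{eq:killed} holds for these events $V_t$.
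It holds in fact with an extra factor $(1-b_t)^{M-1}$: in the term of
$\Gamma_t$ that involves chain $m$, we may retain the constraint on the other
$M-1$ chains. Thus $\E[\ind_{V_T}Z_T]\leq\sigma^{M-1}\alpha$, and, by
\eqref{eq:L1},
\[
\E|Z_T-1|\geq2\,\E[\ind_{V_T}(1-Z_T)]\geq2\sigma^{M-1}(\sigma-\alpha).
\]

Let $x=T^{1-\beta}M^{-\beta}$, and take the smallest $\ell$ such that
$2(n+1)(T+1)Mr^\ell\leq1$. Then $\sigma\geq1-1/(2M)$, $\sigma^{M-1}\geq1/2$,
and \eqref{eq:alpha} gives $\alpha\leq e^{-c_1x}$ for a constant $c_1>0$. If
$T\geq C\log(2M)$ with $C$ large enough, then indeed $\ell\leq T/2$, and also
$c_1x\geq2/M$. The latter implies $1-e^{-c_1x}\geq(1-e^{-2})/M$, so that
\[
\E|Z_T-1|\geq1-e^{-c_1x}-\frac1{2M}\geq0.4\,(1-e^{-c_1x}).
\]
This is the first claim.

If $x\to\infty$, take instead the smallest $\ell$ such that
$TMr^\ell\leq1/x$. Then $\P(V_T)\to1$, and
$T\lambda^\ell\geq r^\beta x^{1-\beta}\to\infty$. In particular
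$\ell=\bigO(\log T)$, so \eqref{eq:alpha} applies and $\alpha\to0$. We conclude
by Lemma~\ref{lem:lower}. \qed

\subsection{Proof of Theorem~\ref{thm:uniform}}

Over the horizons of this theorem, $Z_t$ may be extremely small, and
\eqref{eq:unbiased} no longer controls the law of the particles. The next lemma
provides a substitute. For large $M$, let
\[
h=\Big\lfloor\frac{\log M}{8v}\Big\rfloor,\qquad
w=\Big(\frac2{1-\lambda}\Big)^{1/h}.
\]
Let $E_t$ be the event that $Z_u\geq(1-\lambda)Z_s/2$ whenever
$-1\leq s<u\leq t$ and $u-s\leq h$. Chaining these inequalities shows that, on
$E_t$,
\begin{equation}\label{eq:slow}
0<Z_s\leq\frac2{1-\lambda}\,w^{t-s}Z_t,\qquad -1\leq s\leq t.
\end{equation}

\begin{lem}\label{lem:warm}
Assume (G) and (D). For $M\geq C$, $t\geq0$ and $f\geq0$,
\[
\P(E_{t-1}^c)\leq te^{-\sqrt M},\qquad
\E[\ind_{E_{t-1}}\mu_t(f)]=\E[\ind_{E_{t-1}}\eta_t(f)]\leq C\pi_{t-1}(f).
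\]
\end{lem}

\begin{proof}
Fix $s<u\leq s+h$, and condition on $\F_s$, with $Z_s>0$. By \eqref{eq:decomp},
\[
\frac{Z_u}{Z_s}=\mu_{s+1}(Q_{s+1,u}\bar G_u)
+\sum_{i=s+1}^u\frac{Z_{i-1}}{Z_s}\Delta_i(Q_{i,u}\bar G_u).
\]
By \eqref{eq:split}, $\mu_{s+1}\geq(1-\lambda)\pi_s$, so the first term is at
least $1-\lambda$. By (G), the function $(Z_{i-1}/Z_s)Q_{i,u}\bar G_u$ lies
between $0$ and $r^{-h}\leq M^{1/8}$. The sum is therefore made of at most $hM$
martingale differences, each bounded by $M^{-7/8}$. By Azuma's inequality, it
is below $-(1-\lambda)/2$ with probability at most
$\exp\{-(1-\lambda)^2M^{3/4}/(8h)\}$. A union bound over at most $th$ pairs
$(s,u)$ gives the first claim.

For the second claim, simulate each MCMC step through \eqref{eq:split}, and
give each particle a birth date. At time $0$, this date is $0$. For $t\geq1$,
the date of $X_t^{m,j}$ is $t$ if one of the first $j$ steps of its chain used
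the component $\pi_{t-1}$. Otherwise it is the date of the resampled ancestor.
Let $\Gamma_t^s$ be the part of $\Gamma_t$ carried by the particles born at
time $s$, and let $\bar R_t=\sum_ja_j\rho^jR_t^j$. Then, for $t>s$,
\[
\E[\Gamma_s^s(f)\mid\F_{s-1}]\leq Z_{s-1}\pi_{s-1}(f),\qquad
\E[\Gamma_t^s(f)\mid\F_{t-1}]=\Gamma_{t-1}^s(\bar G_{t-1}\bar R_tf).
\]
Since $\pi_{t-1}\bar R_t=\lambda\pi_{t-1}$, it follows that
\[
\E[\Gamma_t^s(f)\mid\F_{s-1}]\leq\lambda^{t-s}Z_{s-1}\pi_{t-1}(f),
\qquad s\leq t.
\]
On $E_{t-1}$, \eqref{eq:slow} gives
$\eta_t(f)\leq C\sum_{s\leq t}w^{t-s}\Gamma_t^s(f)/Z_{s-1}$. Hence
\[
\E[\ind_{E_{t-1}}\eta_t(f)]\leq C\pi_{t-1}(f)\sum_{\ell\geq0}(w\lambda)^\ell,
\]
and $w\lambda\leq(1+\lambda)/2$ for large $M$. The equality in the statement
holds because $E_{t-1}\in\F_{t-1}$.
\end{proof}

We may assume that $M$ is large. By the lemma, for any $f$ at time $s$,
\[
\E\big[\ind_{E_{s-1}}|\Delta_s(f)|\big]
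\leq C\min\big(\norm{f}_1,\,M^{-1/2}\norm{f}_2\big).
\]
Here the second bound uses $\E[\Delta_s(f)^2\mid\F_{s-1}]\leq\mu_s(f^2)/M$. Let
$\bar\varphi=\varphi-\pi_{t-1}(\varphi)$. On $E_{t-1}$, \eqref{eq:decomp} and
\eqref{eq:slow} give
\[
|\eta_t(\bar\varphi)|\leq
C\sum_{s=0}^tw^{t-s}\,\ind_{E_{s-1}}|\Delta_s(Q_{s,t}\bar\varphi)|.
\]
Using \eqref{eq:decay}, we obtain
\[
\E|\eta_t(\varphi)-\pi_{t-1}(\varphi)|\leq C\norm{\varphi}_\infty
\Big[te^{-\sqrt M}+\sum_{\ell\geq0}(w\lambda)^\ell
\min\big\{1,(Mr^\ell)^{-1/2}\big\}\Big].
\]
Split the sum at $\ell_*=\lceil\log M/v\rceil$. By the choice of $h$,
$w^{\ell_*}\leq C$. The terms $\ell\leq\ell_*$ thus add up to
$\bigO(M^{-\min(\beta_D,1/2)})$, and the others to
$\bigO(\lambda^{\ell_*})=\bigO(M^{-\beta_D})$. The bound for $\hat\pi_t$
follows from
\[
|\hat\pi_t(\varphi)-\pi_t(\varphi)|\leq
\big|\eta_t\big(\bar G_t\{\varphi-\pi_t(\varphi)\}\big)\big|
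+2\norm{\varphi}_\infty|\eta_t(\bar G_t)-1|.
\]

For the last claim, note that
$(1-Z_T)_+\leq\sum_{t=0}^T(1-\eta_t(\bar G_t))_+$. Take expectations, and apply
\eqref{eq:L1} and Theorem~\ref{thm:example} with $T=\lceil C\log(2M)\rceil$.
\qed

\subsection{Proof of Theorem~\ref{thm:R}}

Let $q=1/(1-\beta)\in(1,2]$ and $b=4\beta(1-\beta)=4(q-1)/q^2$. We need two
lemmas on a $\pi$-reversible kernel $K$ that contracts centred functions by a
factor $\rho$ in $L^2(\pi)$. The first one shows that $K$ reduces high peaks at
the rate $\rho^b$. Its continuous-time part follows \citet{EM10}.

\begin{lem}\label{lem:peaks}
For $\varepsilon>0$, there is a $p_0>0$, depending only on
$(\beta,\varepsilon)$, such that, for $p\leq p_0$, all $j\geq0$ and all $f$,
\[
\norm{K^jf}_q\leq(\rho^{bj}+\varepsilon)\norm{f}_q+\norm{f}_1.
\]
\end{lem}

\begin{proof}
Consider the Markov semigroup $S_u=\exp\{-u(I-K^2)\}$. Its Dirichlet form
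\[
\mathcal{E}(f,g)=\frac12\iint\pi(\dd x)K^2(x,\dd y)\{f(x)-f(y)\}\{g(x)-g(y)\}
\]
satisfies $\mathcal{E}(f,f)\geq(1-\rho^2)\Var_\pi(f)$. For $x,y>0$, the
Cauchy--Schwarz inequality applied to $\int_y^xz^{q/2-1}\dd z$ gives the
Stroock--Varopoulos inequality
\[
(x-y)(x^{q-1}-y^{q-1})\geq b\,(x^{q/2}-y^{q/2})^2.
\]
Suppose that $\inf f>0$, and let $f_u=S_uf$ and $F(u)=\pi(f_u^q)$. By Jensen's
inequality, $\pi(f_u^{q/2})^2\leq\pi(f)^q$. Therefore
\[
F'(u)=-q\,\mathcal{E}(f_u,f_u^{q-1})
\leq-qb\,\mathcal{E}(f_u^{q/2},f_u^{q/2})
\leq-qb(1-\rho^2)\{F(u)-\pi(f)^q\}.
\]
Integrating, and taking $q$-th roots, we get
\begin{equation}\label{eq:semigroup}
\norm{S_uf}_q\leq e^{-b(1-\rho^2)u}\norm{f}_q+\norm{f}_1.
\end{equation}
This extends to all $f$, since $|S_uf|\leq S_u(|f|+\delta)$ for every
$\delta>0$.

We now return to discrete time. For $y\in[0,1]$ and an integer $i\geq1$,
\[
0\leq e^{-iy}-(1-y)^i\leq iy^2e^{-iy}\leq1/i,
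\]
because $1-y\geq e^{-y}(1-y^2)$. The spectrum of $K^2$ lies in $[0,1]$, so
$K^{2i}-S_i$ has norm at most $1/i$ on $L^2$. It has norm at most $2$ on $L^1$.
By the Riesz--Thorin theorem, its norm on $L^q$ is at most $2i^{-2\beta}$. With
$i=\lfloor j/2\rfloor\geq1$, \eqref{eq:semigroup} gives
\[
\norm{K^jf}_q\leq\norm{K^{2i}f}_q
\leq\big(e^{-b(1-\rho^2)i}+2i^{-2\beta}\big)\norm{f}_q+\norm{f}_1.
\]
As $p\to0$, uniformly in $j\geq p^{-1/2}$, we have $i\to\infty$ and
$(1-\rho^2)i\sim j\log(1/\rho)$. Since
$\sup_{x\geq0}(e^{-(1-\delta)x}-e^{-x})\to0$ as $\delta\to0$, the bracket is at
most $\rho^{bj}+o(1)$, uniformly in these $j$. For $j<p^{-1/2}$, use
$\norm{K^jf}_q\leq\norm{f}_q$ and $\rho^{bj}\geq1-\sqrt p$.
\end{proof}

The second lemma shows that a centred function without high peaks loses a fixed
fraction of its $L^1$ norm. Applying the spectral gap directly is not enough,
because $\rho^{k_0/4}=r^{1/8}$ need not be small. We use Chebyshev polynomials
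instead, as in the diameter bound of \citet{CFM}.

\begin{lem}\label{lem:overlap}
For $H\geq1$, there are $\delta\in(0,1)$ and $p_0>0$, depending only on
$(r,\beta,H)$, such that the following holds. If $p\leq p_0$, $j\geq k_0/4$,
$\pi(f)=0$ and $\norm{f}_q\leq H\norm{f}_1$, then
$\norm{K^jf}_1\leq(1-\delta)\norm{f}_1$.
\end{lem}

\begin{proof}
Rescale $f$ so that its positive and negative parts satisfy $\pi(f_\pm)=1$. The
overlap
\[
\omega_i:=\pi(K^if_+\wedge K^if_-)=1-\norm{K^if}_1/2
\]
is non-decreasing in $i$, and we must show that $\omega_j\geq\delta$. Define
$\kappa$ by $\kappa^{q-1}=2(2H)^q$, and let $g_\pm=f_\pm\wedge\kappa$. Then
$\pi(g_\pm)\geq1-\kappa^{1-q}\norm{f}_q^q\geq1/2$, and
$\norm{g_\pm}_2^2\leq\kappa$. By reversibility,
\begin{equation}\label{eq:overlap}
0\leq\pi(g_+K^{2i}g_-)=\pi(K^ig_+\cdot K^ig_-)\leq\kappa\,\omega_j,
\qquad 0\leq i\leq j.
\end{equation}

Let $d=\lceil64\kappa/v\rceil$, and choose $p_0$ so that $k_0\geq4d$. Put
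$m=\lfloor k_0/(4d)\rfloor$ and $y=\rho^{-2m}=e^{vm/k_0}$. Then
$y\geq1+v/(8d)$ and $y^d\leq e^{v/4}$. The Chebyshev polynomial $\mathsf{T}_d$
is bounded by one on $[-1,1]$, and the absolute values of its coefficients sum
to at most $3^d$. It is convex on $[1,\infty)$, so
$\mathsf{T}_d(y)\geq1+d^2(y-1)\geq8\kappa$. The polynomial
\[
U(z)=\mathsf{T}_d(yz^{2m})/\mathsf{T}_d(y)
\]
thus satisfies $U(1)=1$, and $|U|\leq1/(8\kappa)$ on $[-\rho,\rho]$. By the
spectral theorem,
\[
\pi\big(g_+U(K)g_-\big)\geq\pi(g_+)\pi(g_-)
-\frac{\norm{g_+}_2\norm{g_-}_2}{8\kappa}\geq\frac18.
\]
On the other hand, $U(K)$ is a linear combination of powers $K^{2i}$ with
$i\leq md\leq j$. By \eqref{eq:overlap}, the left-hand side is at most
$3^de^{v/4}\kappa\,\omega_j$. We may take $\delta=(8\kappa3^de^{v/4})^{-1}$.
\end{proof}

We now prove the theorem. Apply the two lemmas with
\[
\varepsilon=r^\beta(1-\theta)/3,\qquad H=6r^{-\beta}/(1-\theta),
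\]
and assume that $p$ is below both values of $p_0$. Let $f$ be centred at time
$t$. By \eqref{eq:weight}, Lemma~\ref{lem:peaks} and \eqref{eq:cond},
\begin{equation}\label{eq:LY1}
\norm{Q_tf}_q\leq\Big(\theta+\frac{1-\theta}3\Big)\norm{f}_q
+r^{-\beta}\norm{f}_1.
\end{equation}
If $j<k_0/4$, then $\rho^{bj}\geq r^{\beta/2}$. Hence \eqref{eq:cond} implies
$\sum_{j<k_0/4}a_j\leq r^{\beta/2}$. Setting $\delta'=\delta(1-r^{\beta/2})$,
we obtain
\begin{equation}\label{eq:LY2}
\norm{Q_tf}_1\leq(1-\delta')\norm{f}_1+\frac{\delta'}H\norm{f}_q.
\end{equation}
Indeed, this follows from Lemma~\ref{lem:overlap} if
$\norm{f}_q\leq H\norm{f}_1$, and otherwise from
$\norm{Q_tf}_1\leq\norm{f}_1$.

We combine the two norms, as in the proof of Harris' theorem by \citet{HM}. Let
$\norm{f}_*=\norm{f}_q+(2r^{-\beta}/\delta')\norm{f}_1$. Then \eqref{eq:LY1}
and \eqref{eq:LY2} give
\[
\norm{Q_tf}_*\leq\theta_*\norm{f}_*,\qquad
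\theta_*:=\max\Big(\frac{2+\theta}3,\,1-\frac{\delta'}2\Big)<1.
\]
Hence $\norm{d_{s,\ell}}_q\leq C\theta_*^\ell$, and Lemma~\ref{lem:upper}
yields the result. None of the constants depends on $a$ or $p$.

Finally, suppose that the kernels are embeddable, and that $p$ is arbitrary.
Let $K_t'$ be the kernel of the semigroup at time $1/m$. It is self-adjoint and
$(K_t')^m=K_t$, so it satisfies (R) with $\rho'=\rho^{1/m}$. Use the kernels
$K_t'$, and the weights $a'_{mj}=a_j$ (zero elsewhere). This changes neither
the law of the output nor condition \eqref{eq:cond}. For large $m$,
$1-\rho'\leq p_0$, and the previous case applies. \qed

\subsection{Proof of Theorem~\ref{thm:Rlower}}

Let $\nu$ be the standard exponential distribution, $A_t=[vt,\infty)$ and
$G_t=\ind_{A_t}$. Then (G) holds. Kernels need only be specified on $A_{t-1}$;
elsewhere we set $K_t(x,\cdot)=\pi_{t-1}$.

Consider the diffusion on $A_{t-1}$ with generator $f''-f'$, reflected at the
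left end point. It is $\pi_{t-1}$-reversible, with Dirichlet form
$\pi_{t-1}(f'^2)$. The exponential distribution satisfies the Poincar\'e
inequality $\Var_\nu(f)\leq4\nu(f'^2)$ \citep[Section 4.4]{BGL}, so the
spectral gap is at least $1/4$. For $\varepsilon\in[0,1)$, run this diffusion
at speed $\delta=4(1-\varepsilon)\log(1/\rho)$, and reset it to a draw from
$\pi_{t-1}$ at rate $\varepsilon\log(1/\rho)$. Let $K_t$ be the time-one kernel
of the resulting process. It is embeddable, and contracts centred functions by
$e^{-\delta/4}\rho^\varepsilon=\rho$, so (R) holds. If $\varepsilon>0$, it also
satisfies (D), with $1-\rho^\varepsilon$ in place of $p$.

A step of the chain \eqref{eq:backward} runs this process for a time
$J_t\sim a$. Let $Y_t=X_t-vt\geq0$. Reflection only pushes upwards. Hence, in
the absence of a reset,
\begin{equation}\label{eq:walk}
Y_{t-1}\geq Y_t+\zeta_t,\qquad
\zeta_t:=v-\delta J_t+\sqrt2\,W_t(\delta J_t),
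\end{equation}
where the $W_t$ are independent Brownian motions. The $\zeta_t$ are IID, with
\[
\Lambda(s):=\log\E e^{s\zeta_t}
=sv+\log\phi\big(\rho^{4(1-\varepsilon)s(1-s)}\big),\qquad s\in\mathbb{R}.
\]

For the first part, take $\varepsilon=0$. Then
$2y:=\E\zeta_t=v(1-2\bar k/k_0)>0$. Let $B_0=[yT,\infty)$, and
$B_t=\emptyset$ for $t\geq1$. By \eqref{eq:walk} and Chernoff's bound,
$\alpha\leq\P(\zeta_1+\cdots+\zeta_T<yT)\leq e^{-2cT}$ for some $c\in(0,y]$.
Moreover, $\P(\eta_0(B_0)>0)\leq(n+1)Me^{-yT}$. Lemma~\ref{lem:lower}, with
$z=e^{-cT}$, gives the claim.

For the second part, constants may also depend on $\beta$. The hypothesis says
that $\Lambda(\beta)>0$ when $\varepsilon=0$. We may therefore fix
$\varepsilon>0$ such that
\[
2c:=\Lambda(\beta)-\varepsilon n\log(1/\rho)>0.
\]
Let $y=\Lambda'(\beta)$. By convexity, $y\geq\Lambda(\beta)/\beta>0$ and
$y\geq\E\zeta_t$. Cram\'er's theorem gives
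\[
\P(\zeta_1+\cdots+\zeta_\ell\geq\ell y)
=\exp\big[-\ell\{\beta y-\Lambda(\beta)\}+o(\ell)\big].
\]
At each step, the reset clock has no point in $[0,n]$ with probability
$\rho^{\varepsilon n}$, independently of $\zeta_t$. Thus, for all large $\ell$
and $\ell\leq t\leq T$,
\begin{equation}\label{eq:block}
\Q_T(Y_{t-\ell}\geq\ell y\mid X_{t:T})\geq e^{-\beta\ell y+c\ell}.
\end{equation}

Set
\[
T_0=\lceil M^{\beta/(1-\beta)}\rceil,\qquad
\ell=\Big\lceil\frac{\log(MT_0)+\sqrt{\log M}}{y}\Big\rceil.
\]
Then $(MT_0)^\beta\leq T_0\leq T$, and $\ell$ is of order $\log M$. Let
$B_t=[vt+\ell y,\infty)$ for $t\leq T_0$, and $B_t=\emptyset$ afterwards.
Applying \eqref{eq:block} at the multiples of $\ell$, we get
\[
\alpha\leq\exp\big(-\lfloor T_0/\ell\rfloor\,e^{-\beta\ell y+c\ell}\big)\to0,
\]
because $T_0e^{-\beta\ell y}\geq e^{-\beta y-\beta\sqrt{\log M}}$, while
$e^{c\ell}$ grows like a power of $M$.

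It remains to check that the particles miss these sets. If $\eta_t(B_t)>0$,
then $\eta_t(B_t)\geq a_{\min}/M$, where $a_{\min}$ is the smallest positive
$a_j$. Also, $\pi_{t-1}(B_t)\leq e^{-\ell y}$. The model is minorised, so
Lemma~\ref{lem:warm} applies, and
\[
\P\big(\eta_t(B_t)>0\text{ for some }t\leq T_0\big)
\leq T_0e^{-\sqrt M}+CMT_0e^{-\ell y}\to0.
\]
We conclude by Lemma~\ref{lem:lower}. \qed

\subsection{Proof of Proposition~\ref{prop:S}}

Keep the targets of the previous proof, and let
$\delta=2\log(1/\rho)=v/k_0$. In the coordinate $y=x-v(t-1)\geq0$, the
distribution $\pi_{t-1}$ is standard exponential. Let $K_t$ move $y$ to
$y+\delta$ with probability $e^{-\delta}$, and otherwise draw from the
exponential distribution conditioned on $[0,\delta)$. By lack of memory, this
kernel leaves $\pi_{t-1}$ invariant. The function $K_tf$ is
$e^{-\delta}f(\cdot+\delta)$ plus a constant. Hence, for centred $f$,
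\[
\norm{K_tf}_2^2=\Var_{\pi_{t-1}}(K_tf)
\leq e^{-2\delta}\int_0^\infty f(y+\delta)^2e^{-y}\,\dd y
\leq e^{-\delta}\norm{f}_2^2=\rho^2\norm{f}_2^2,
\]
and (S) holds.

One step increases the position of a particle by at most $\delta$. A particle
in $A_T$ at time $T$ must therefore descend from an initial particle located at
or above $(v-k\delta)T=(1-k/k_0)vT$. Each of the $M$ initial particles is in
that region with probability $r^{(1-k/k_0)T}$. \qed

\begin{thebibliography}{99}

\bibitem[Bakry et~al.(2014)]{BGL}
Bakry, D., Gentil, I., and Ledoux, M. (2014).
\emph{Analysis and Geometry of Markov Diffusion Operators}. Springer.

\bibitem[Birzu et~al.(2018)]{BHK}
Birzu, G., Hallatschek, O., and Korolev, K.~S. (2018).
Fluctuations uncover a distinct class of traveling waves.
\emph{Proc. Natl. Acad. Sci. USA}, 115.

\bibitem[Chatterjee and Diaconis(2018)]{CD}
Chatterjee, S. and Diaconis, P. (2018).
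The sample size required in importance sampling.
\emph{Ann. Appl. Probab.}, 28.

\bibitem[Chung et~al.(1994)]{CFM}
Chung, F.~R.~K., Faber, V., and Manteuffel, T.~A. (1994).
An upper bound on the diameter of a graph from eigenvalues associated with its
Laplacian. \emph{SIAM J. Discrete Math.}, 7.

\bibitem[Dau and Chopin(2022)]{DC}
Dau, H.-D. and Chopin, N. (2022).
Waste-free sequential Monte Carlo.
\emph{J. R. Stat. Soc. Ser. B}, 84. arXiv:2011.02328.

\bibitem[Davis(1970)]{Davis}
Davis, B. (1970).
On the integrability of the martingale square function.
\emph{Israel J. Math.}, 8.

\bibitem[Del~Moral(2004)]{DelMoral}
Del~Moral, P. (2004). \emph{Feynman--Kac Formulae}. Springer.

\bibitem[Del~Moral et~al.(2006)]{DDJ}
Del~Moral, P., Doucet, A., and Jasra, A. (2006).
Sequential Monte Carlo samplers. \emph{J. R. Stat. Soc. Ser. B}, 68.

\bibitem[Del~Moral and Guionnet(2001)]{DMG}
Del~Moral, P. and Guionnet, A. (2001).
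On the stability of interacting processes with applications to filtering and
genetic algorithms. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 37.

\bibitem[Eberle and Marinelli(2010)]{EM10}
Eberle, A. and Marinelli, C. (2010).
$L^p$ estimates for Feynman--Kac propagators with time-dependent reference
measures. \emph{J. Math. Anal. Appl.}, 365. arXiv:0905.4411.

\bibitem[Eberle and Marinelli(2013)]{EM13}
Eberle, A. and Marinelli, C. (2013).
Quantitative approximations of evolving probability measures and sequential
Markov chain Monte Carlo methods. \emph{Probab. Theory Related Fields}, 155.

\bibitem[Giraud and Del~Moral(2017)]{GDM}
Giraud, F. and Del~Moral, P. (2017).
Nonasymptotic analysis of adaptive and annealed Feynman--Kac particle models.
\emph{Bernoulli}, 23.

\bibitem[Golowich et~al.(2026)]{Golowich}
Golowich, N., Chen, F., Rohatgi, D., Singhal, R., Domingo-Enrich, C., Foster,
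D.~J., and Krishnamurthy, A. (2026).
Reject, resample, repeat: understanding parallel reasoning in language model
inference. arXiv:2603.07887.

\bibitem[Hairer and Mattingly(2011)]{HM}
Hairer, M. and Mattingly, J.~C. (2011).
Yet another look at Harris' ergodic theorem for Markov chains.
In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}.
Birkh\"auser.

\bibitem[Le~Fay et~al.(2026)]{LCV}
Le~Fay, Y., Chopin, N., and Vihola, M. (2026).
On the complexity of standard and waste-free SMC samplers. arXiv:2604.03352.

\bibitem[Lindsten et~al.(2015)]{LDM}
Lindsten, F., Douc, R., and Moulines, E. (2015).
Uniform ergodicity of the particle Gibbs sampler. \emph{Scand. J. Stat.}, 42.

\bibitem[Lyons et~al.(1995)]{LPP}
Lyons, R., Pemantle, R., and Peres, Y. (1995).
Conceptual proofs of $L\log L$ criteria for mean behavior of branching
processes. \emph{Ann. Probab.}, 23.

\bibitem[Marion et~al.(2023)]{MMS}
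Marion, J., Mathews, J., and Schmidler, S.~C. (2023).
Finite-sample complexity of sequential Monte Carlo estimators.
\emph{Ann. Statist.}, 51.

\bibitem[Paulin et~al.(2019)]{PJT}
Paulin, D., Jasra, A., and Thiery, A. (2019).
Error bounds for sequential Monte Carlo samplers for multimodal distributions.
\emph{Bernoulli}, 25. arXiv:1509.08775.

\bibitem[Schweizer(2012)]{Schweizer}
Schweizer, N. (2012).
Non-asymptotic error bounds for sequential MCMC and stability of Feynman--Kac
propagators. arXiv:1204.2382.

\bibitem[Tourniaire(2024)]{Tourniaire}
Tourniaire, J. (2024).
A branching particle system as a model of semipushed fronts.
\emph{Ann. Probab.}, 52.

\end{thebibliography}

\end{document}
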